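\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\clBB}{\overline{\mathbf{B}}}
\newcommand{\CT}{\widehat{\mathbf{T}}}
\newcommand{\CN}{\widehat{\mathbf{N}}}
\newcommand{\FN}{\mathbf{N}^{F}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\AN}{\mathbf{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\ran}{\operatorname{ess\,ran}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[The Clarke cone in $L^\infty\times L^r$]{The Clarke tangent cone to decomposable sets in $L^\infty\times L^r$ and critical values at infinity}
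\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S$ be a measurable multifunction from a complete $\sigma$-finite measure space to the closed subsets of a product $Y\times Z$ of separable Banach spaces. For $1\le r<\infty$ we determine, with no further assumption, the Clarke tangent cone to the set of its selections in $L^\infty\times L^r$. A pair $(u,v)$ is tangent at $(x,y)$ if and only if it is pointwise tangent and $u$ satisfies a linear growth condition. For nonatomic measures this condition involves all points $(a,b)\in S(t)$ with $a$ near $x(t)$, however far $b$ is from $y(t)$.

For such measures we deduce a necessary and sufficient condition for the pointwise formula. We also prove that a multivalued Nemytskii operator from $L^\infty$ to $L^1$ has the Aubin property exactly under the sub-Lipschitz condition of Loewen and Rockafellar. For a constant set in finite dimensions we compute the obstruction to the pointwise formula: it is carried by the generalized critical values of the projection onto $Y$, including those at infinity. The same values govern the linearization of unbounded differential inclusions.
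\end{abstract}

\maketitle

\section{Statement of the problem and review of the literature}

Fix a complete $\sigma$-finite measure space $(T,\Sigma,\mu)$, separable Banach spaces $Y,Z$, and a measurable multifunction $S:T\rightrightarrows Y\times Z$ whose values are closed and nonempty. For $1\le p,r\le\infty$ put
$$
\Sel_{p,r}(S):=\{(x,y)\in L^p(T,Y)\times L^r(T,Z):(x(t),y(t))\in S(t)\ \text{a.e.}\}.
$$
Writing $\CT$ for the Clarke tangent cone, we say that the \emph{pointwise formula} holds at $(x,y)\in\Sel_{p,r}(S)$ if
\begin{equation}\label{eq:formula}
\CT_{\Sel_{p,r}(S)}(x,y)=\Sel_{p,r}\{t\mapsto \CT_{S(t)}(x(t),y(t))\}.
\end{equation}
For one finite exponent, formulas of this kind were proved under pointwise regularity assumptions by Mehlitz and Wachsmuth \cite{MW} and by Giner and Penot \cite{GP}. In $L^\infty(T,\RR^n)$, with $\mu$ finite, P\'ales and Zeidan \cite{PZ} showed that the formula holds after taking a relative $L^1$-closure. They also showed that an integrable function is a Clarke normal exactly when it is a pointwise Clarke normal. Evgeniev recently treated arbitrary closed sets and pairs of exponents.

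\begin{theorem}[Evgeniev \cite{E1}]\label{th:E}
The inclusion ``$\subset$'' in \eqref{eq:formula} holds for all $1\le p,r\le\infty$. Equality holds if $p,r<\infty$. For $(p,r)=(\infty,1)$, equality holds under the following condition.

\smallskip\noindent
{\rm(\textbf{V})} For every $M>0$ there are $\delta,\lambda>0$ and an equi-integrable set $K\subset L^1(T,Z)$ with this property: if $(a,b)\in\Sel_{\infty,1}(S)$ is within $\delta$ of $(x,y)$, $\eta\in[0,\lambda]$, and $(u,v)$ belongs to the right-hand side of \eqref{eq:formula} with $\|u\|_\infty\le M$, then $(a+\eta u,b+\eta\zeta)\in\Sel_{\infty,1}(S)$ for some $\zeta\in K$.
\end{theorem}

The space $L^\infty\times L^1$ is the one in which Bivas, Krastanov and Ribarska \cite{BKR} linearize differential inclusions, with $S(t)=\Gr F(t,\cdot)$. Condition (\textbf{V}) holds when $F$ is integrably Lipschitz. For such $F$ in finite dimensions, Bivas and Minkov \cite[Theorem 4.5, Corollary 4.8]{BM} also prove \eqref{eq:formula}, and they deduce that solutions of the linearized inclusion are Clarke tangent to the set of trajectories. The integrably Lipschitz case is applied to integral functionals in \cite{E2}.

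In all these results the global cone, or its closure, is determined by arbitrarily small neighbourhoods of the points $(x(t),y(t))$ in the sets $S(t)$. This suggests the following question.
\begin{quote}
Is the Clarke tangent cone in $L^\infty\times L^r$ determined by the germs of the sets $S(t)$ at the base point? If not, what else does it depend on?
\end{quote}
We show that the germs do not suffice, even for a constant smooth algebraic surface and even after taking closures, and we identify the missing information.

Two notions from other subjects appear in the answer. The first is the sub-Lipschitz condition, which Loewen and Rockafellar \cite{LR} introduced as a hypothesis for necessary optimality conditions; see also Ioffe \cite{I1}. The second is the set of generalized critical values of a $C^1$ map $f:Z\to Y$ between Euclidean spaces,
\begin{equation}\label{eq:Kf}
\KK(f):=\Big\{\xi:\exists\, b_n\in Z,\ f(b_n)\to\xi,\ (1+|b_n|)\min_{|p|=1}|Df(b_n)^*p|\to0\Big\}.
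\end{equation}
It consists of the critical values and of the values at which Malgrange's condition at infinity fails. It is the exceptional set in Rabier's fibration theorem \cite{Ra}. Kurdyka, Orro and Simon \cite{KOS} proved that $\dim\KK(f)<\dim Y$ for semialgebraic $f$, and Ioffe \cite{I2} extended this to multifunctions. Clarke cones at infinity, without the weight $1+|b|$, are studied by Nguyen and Pham \cite{NP}.

Our proofs use several known ideas. The extraction of a pointwise growth bound from an integral bound goes back to Krasnosel'skii's theorem on superposition operators \cite{AZ}; see Giner \cite{Gi} for related results on Lipschitz integral functionals. Chaining short steps is in the spirit of Treiman \cite{Tr}. The splitting of $T$ in the sufficiency part of Theorem \ref{th:main} follows \cite{E1,BM}.

\section{Main contributions}

From now on $1\le r<\infty$, and we write
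$$
H:=\Sel_{\infty,r}(S),\qquad (x,y)\in H,\qquad P:=\Sel_{\infty,r}\{t\mapsto\CT_{S(t)}(x(t),y(t))\}.
$$
For a closed set $C\subset Y\times Z$, a point $(a,b)$, a direction $w\in Y$ and $\eps,\eta>0$, let
$$
\kappa^\eps_C(a,b;w,\eta):=\inf\Big\{\frac{|b'-b|}{\eta}:(a',b')\in C,\ |a'-a-\eta w|<\eps\eta\Big\}\in[0,\infty].
$$
This is the speed at which $b$ has to move if $a$ moves with velocity close to $w$. To allow for atoms, put $\omega(t):=\mu(A)^{1/r}$ on each of the countably many atoms $A$ of $\mu$, and $\omega(t):=0$ on the nonatomic part.

\begin{definition}\label{def:adm}
A function $u\in L^\infty(T,Y)$ is \emph{admissible} if for every $\eps>0$ there are $\delta>0$, $\beta\ge0$ and $k\in L^r(T,[0,\infty))$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:adm}
\kappa^\eps_{S(t)}(a,b;u(t),\eta)\le k(t)+\beta|b-y(t)|
\end{equation}
whenever $(a,b)\in S(t)$, $|a-x(t)|\le\delta$, $\omega(t)|b-y(t)|\le\delta$ and $0<\eta\le\delta$.
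\end{definition}

For nonatomic $\mu$ there is thus no restriction on $b$. The principal result is the following.

\begin{maintheorem}\label{th:main}
For every $S$ and every $(x,y)\in H$,
$$
\CT_H(x,y)=\{(u,v)\in P: u\ \text{is admissible}\}.
$$
\end{maintheorem}

It leads to the exact replacement for (\textbf{V}). Condition (\textbf{V}) itself is not necessary; see Example \ref{ex:V}.

\begin{maintheorem}\label{th:W}
Let $\mu$ be nonatomic. Then $\CT_H(x,y)=P$ if and only if the following holds.

\smallskip\noindent
{\rm(\textbf{W})} For every $\eps>0$ there are $\delta>0$, $\beta\ge0$ and $k\in L^r(T,[0,\infty))$ such that, for a.e.\ $t$,
$$
\kappa^\eps_{S(t)}(a,b;w,\eta)\le k(t)+\beta\big(|b-y(t)|+|\zeta|\big)
$$
whenever $(w,\zeta)\in\CT_{S(t)}(x(t),y(t))$, $|w|\le1$, $(a,b)\in S(t)$, $|a-x(t)|\le\delta$ and $0<\eta\le\delta$.
\end{maintheorem}

Put $F(t,a):=\{b:(a,b)\in S(t)\}$, so that $H$ is the graph of the Nemytskii operator $N_F:L^\infty(T,Y)\rightrightarrows L^r(T,Z)$. We call $F$ \emph{sub-Lipschitz along $x$} if there are $\delta>0$, $\beta\ge0$ and $k\in L^r(T,[0,\infty))$ such that, for a.e.\ $t$,
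\begin{equation}\label{eq:subL}
d_{F(t,a')}(b)\le(k(t)+\beta|b|)\,|a-a'|\qquad\text{for all } a,a'\in x(t)+\delta\clBB_Y,\ b\in F(t,a).
\end{equation}
For $r=1$ this is the condition of \cite{LR}. Recall that $N_F$ has the \emph{Aubin property} at $(x,y)$ if, for some $\lambda$, one has $d_{N_F(a')}(b)\le\lambda\|a-a'\|_\infty$ for all $a,a'$ near $x$ and all $b\in N_F(a)$ near $y$.

\begin{maintheorem}\label{th:Aubin}
If $\mu$ is nonatomic, the following are equivalent:
\begin{enumerate}[\rm(a)]
\item $F$ is sub-Lipschitz along $x$;
\item $N_F$ has the Aubin property at $(x,y)$;
\item every $u\in L^\infty(T,Y)$ is admissible.
\end{enumerate}
They imply $\CT_H(x,y)=P$, and they hold whenever $\CT_H(x,y)$ projects onto $L^\infty(T,Y)$.
\end{maintheorem}

For Euclidean $Y,Z$ admissibility has a dual description. Let $\FN_C$ be the Fr\'echet normal cone, that is, the polar of the Bouligand tangent cone. For $\xi\in Y$ define
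$$
\AN_C(\xi):=\big\{\lim p_n:(p_n,q_n)\in\FN_C(a_n,b_n),\ a_n\to\xi,\ (1+|b_n|)|q_n|\to0\big\}.
$$
Let $\KK(C)$ be the set of $\xi$ for which $\AN_C(\xi)$ contains a nonzero vector. If $C=\{(f(b),b):b\in Z\}$ with $f$ of class $C^1$, the Fr\'echet normals are the pairs $(p,-Df(b)^*p)$, so $\KK(C)$ is the set $\KK(f)$ of \eqref{eq:Kf}. We write $\ran$ for the essential range.

\begin{maintheorem}\label{th:stat}
Let $\mu$ be finite and nonatomic, let $Y,Z$ be Euclidean, and let $S(t)\equiv C$.
\begin{enumerate}[\rm(a)]
\item A function $u\in L^\infty(T,Y)$ is admissible if and only if
\begin{equation}\label{eq:stat}
\langle p,w\rangle\le0\qquad\text{for all }(\xi,w)\in\ran(x,u)\text{ and all }p\in\AN_C(\xi).
\end{equation}
Hence $\CT_H(x,y)$ consists of the pairs $(u,v)\in P$ satisfying \eqref{eq:stat}.
\item $F$ is sub-Lipschitz along $x$ if and only if $\ran x\cap\KK(C)=\emptyset$.
\item Suppose that $\CT_C(x(t),y(t))$ projects onto $Y$ for a.e.\ $t$. Then $\CT_H(x,y)=P$ if and only if $\ran x\cap\KK(C)=\emptyset$.
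\end{enumerate}
\end{maintheorem}

Theorems \ref{th:main} and \ref{th:W} are proved in Section \ref{sec:main}. Section \ref{sec:appl} contains the proofs of Theorems \ref{th:Aubin} and \ref{th:stat}, the form which the P\'ales--Zeidan theorem takes in $L^\infty\times L^r$, and the examples. Section \ref{sec:lin} extends the linearization theorem of \cite{BM} to sub-Lipschitz inclusions and shows that it can fail at generalized critical values.

\section{Preliminaries and notation}

The norms of $Y$ and $Z$ are written $|\cdot|$, those of the Lebesgue spaces $\|\cdot\|_\infty$ and $\|\cdot\|_r$. Products carry the sum norm. The closed unit ball is $\clBB$, and $d_C$ is the distance to $C$, with $d_\emptyset=\infty$. For a closed set $C$ and $z\in C$,
$$
h\in\CT_C(z)\iff d_C(z'+\eta h)/\eta\to0\quad\text{as } C\ni z'\to z,\ \eta\searrow0 .
$$
The Clarke normal cone $\CN_C(z)$ is the polar $\CT_C(z)^0$.

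We fix a measurable $\gamma:T\to(0,1]$ with $\|\gamma\|_r\le1$. Adding $\gamma$ to $k$ makes the inequalities in Definition \ref{def:adm} and in (\textbf{W}) strict. Measurable functions are a.e.\ constant on atoms, so
\begin{equation}\label{eq:atoms}
\omega(t)|f(t)|\le\|f\|_r\quad\text{a.e., for every } f\in L^r .
\end{equation}
Directly from the definition, $\kappa^\eps_C(a,b;0,\eta)=0$ for $(a,b)\in C$, and
\begin{equation}\label{eq:mono}
\kappa^{\eps'}_C(a,b;w',\eta)\le\kappa^\eps_C(a,b;w,\eta)\qquad\text{if }\eps'\ge\eps+|w-w'|.
\end{equation}

\begin{lemma}[{\cite[Theorems III.22 and III.23]{CV}}]\label{lem:sel}
Let $X$ be a Polish space and $G\in\Sigma\otimes\mathcal B(X)$. The projection of $G$ to $T$ belongs to $\Sigma$, and $G$ has a measurable selection over it. In particular, the supremum of a $\Sigma\otimes\mathcal B(X)$-measurable function over the sections of $G$ is measurable.
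\end{lemma}

Let $(s_j)$ be a Castaing representation of $S$. The constraint in the definition of $\kappa$ is open, so the infimum may be taken over the points $s_j(t)$. Hence $\kappa^\eps_{S(t)}(a,b;w,\eta)$ is jointly measurable in $(t,a,b,w,\eta)$. Likewise, the limit defining $\CT_{S(t)}(x(t),y(t))$ may be taken over the points $s_j(t)$ and rational $\eta$, so this multifunction has a measurable graph. All selections and suprema below are justified by these remarks and Lemma \ref{lem:sel}.

\section{The main result in $L^\infty\times L^r$ for $1\le r<\infty$}\label{sec:main}

Replacing $S(t)$ by $S(t)-(x(t),y(t))$, we assume in this section that $(x,y)=(0,0)$. The first lemma, a version of Krasnosel'skii's argument, gives a majorant for each fixed step length.

\begin{lemma}\label{lem:Kr}
Let $\rho,c>0$, let $G\in\Sigma\otimes\mathcal B(Y\times Z)$ satisfy $\omega(t)|b|\le\rho$ for all $(t,a,b)\in G$, and let $\varphi:G\to[0,\infty]$ be measurable. Assume that $\|\ind_E\varphi(\cdot,a,b)\|_r\le c$ for every $E\in\Sigma$ and every measurable selection $(a,b)$ of $G$ over $E$ with $\|\ind_Eb\|_r\le2\rho$. Then there is a measurable $k:T\to[0,\infty]$ with $\|k\|_r\le c$ and
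$$
\varphi(t,a,b)\le k(t)+\frac c\rho|b|\qquad\text{on }G .
$$
\end{lemma}

\begin{proof}
Put $\beta:=c/\rho$. Let $\psi(t)$ be the supremum of $(\varphi^r-\beta^r|b|^r)^+$ over the section of $G$ at $t$, and $0$ if the section is empty. It suffices to prove $\int\psi\,d\mu\le c^r$, since then $k:=\psi^{1/r}$ works.

Otherwise there is an integrable $g\ge0$ with $\int g\,d\mu>c^r$ and $g<\psi$ on $E:=\{g>0\}$. Choose a selection $(a,b)$ over $E$ with $\varphi^r>g+\beta^r|b|^r$, and let $\nu$ be the measure $|b|^r\mu$ on $E$. After shrinking $E$ we have $\nu(E)<\infty$ and still $\int_Eg\,d\mu>c^r$.

Each atom of $\mu$ has $\nu$-measure at most $\rho^r$. Therefore a set of $\nu$-measure greater than $2\rho^r$ has a subset whose $\nu$-measure lies in $[\rho^r,2\rho^r]$: take it inside the nonatomic part if that part is large enough, and otherwise add atoms one at a time. Removing such subsets repeatedly, we partition $E$ into $E_0,\dots,E_N$ with $\nu(E_i)\le2\rho^r$ for all $i$ and $\nu(E_i)\ge\rho^r$ for $i\ge1$. The hypothesis applies to each $E_i$, and so
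$$
(N+1)c^r\ge\int_E\varphi^r\,d\mu\ge\int_Eg\,d\mu+\beta^r\nu(E)>c^r+Nc^r,
$$
which is absurd.
\end{proof}

The second lemma passes from a sequence of step lengths to all small step lengths. The admissible range of $\delta$ does not depend on the sequence.

\begin{lemma}\label{lem:chain}
Let $C\subset Y\times Z$ be closed, $w\in Y$, $\eps,\rho,\ell>0$ and $\beta,\omega\ge0$. Suppose that there are arbitrarily small $\theta>0$ such that
\begin{equation}\label{eq:step}
\kappa^\eps_C(a,b;w,\theta)<\ell+\beta|b|\qquad\text{for all }(a,b)\in C\text{ with }|a|\le\rho,\ \omega|b|\le\rho .
\end{equation}
Let $\delta>0$ satisfy $2\beta\delta\le1$, $\delta(1+|w|+\eps)\le\rho$ and $2\delta(1+\omega\ell)\le\rho$. Then
$$
\kappa^{2\eps}_C(a,b;w,\eta)\le2(\ell+\beta|b|)
$$
whenever $(a,b)\in C$, $|a|\le\delta$, $\omega|b|\le\delta$ and $0<\eta\le\delta$.
\end{lemma}

\begin{proof}
Put $L:=2(\ell+\beta|b|)$. Take $\theta$ as in \eqref{eq:step} with $\theta|w|<\eps\eta$, and let $N:=\lfloor\eta/\theta\rfloor$. Starting from $(a_0,b_0)=(a,b)$, we construct $(a_j,b_j)\in C$, $0\le j\le N$, with
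$$
|a_j-a-j\theta w|\le j\theta\eps,\qquad|b_j-b|\le j\theta L .
$$
If these bounds hold for some $j<N$, then $|a_j|\le\delta(1+|w|+\eps)\le\rho$ and
$$
\omega|b_j|\le\delta+2\delta\omega\ell+2\beta\delta^2\le\rho,\qquad \ell+\beta|b_j|\le L/2+\beta\delta L\le L .
$$
Thus \eqref{eq:step}, applied at $(a_j,b_j)$, gives the next point. At the end, $|a_N-a-\eta w|\le\eps\eta+\theta|w|<2\eps\eta$ and $|b_N-b|\le\eta L$.
\end{proof}

Together the two lemmas show that corrections which are merely bounded in $L^r$ can be replaced by pointwise dominated ones.

\begin{proposition}\label{prop:bounded}
Let $u\in L^\infty(T,Y)$. Suppose that for every $\eps>0$ there are $\rho,c>0$ with the following property: for all $(a,b)\in H$ with $\|a\|_\infty\le\rho$, $\|b\|_r\le2\rho$ and all $\eta\in(0,\rho]$, some $(a',b')\in H$ satisfies
$$
\|a'-a-\eta u\|_\infty<\eps\eta,\qquad\|b'-b\|_r\le c\eta .
$$
Then $u$ is admissible.
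\end{proposition}

\begin{proof}
Fix $\eps$ and the corresponding $\rho,c$. For integers $n\ge1/\rho$ put
\begin{gather*}
G:=\{(t,a,b):(a,b)\in S(t),\ |a|\le\rho,\ \omega(t)|b|\le\rho\},\\
\varphi_n(t,a,b):=\kappa^\eps_{S(t)}(a,b;u(t),1/n).
\end{gather*}
A selection $(a,b)$ of $G$ over $E$ with $\|\ind_Eb\|_r\le2\rho$, extended by zero, is a point of $H$ to which the hypothesis applies with $\eta=1/n$. The resulting pair gives $\varphi_n(\cdot,a,b)\le n|b'-b|$ a.e.\ on $E$, so $\|\ind_E\varphi_n(\cdot,a,b)\|_r\le c$. By Lemma \ref{lem:Kr}, $\varphi_n\le k_n+\beta|b|$ on $G$, where $\beta=c/\rho$ and $\|k_n\|_r\le c$.

By Fatou's lemma, $\ell:=\gamma+\liminf_nk_n$ belongs to $L^r$. For a.e.\ $t$ we have $k_n(t)<\ell(t)$ for infinitely many $n$. Hence Lemma \ref{lem:chain} applies to $S(t)$, $u(t)$, $\ell(t)$ and $\omega(t)$. Since $|u(t)|\le\|u\|_\infty$ and $\omega(t)\ell(t)\le\|\ell\|_r$ a.e., the number $\delta$ in that lemma can be chosen independently of $t$. We obtain \eqref{eq:adm} with $2\eps$, $2\ell$, $2\beta$ in place of $\eps$, $k$, $\beta$.
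\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $(u,v)\in\CT_H(0,0)$. Then $(u,v)\in P$ by Theorem \ref{th:E}. The definition of the Clarke cone gives the hypothesis of Proposition \ref{prop:bounded} with $c=\|v\|_r+\eps$, so $u$ is admissible.

Conversely, let $h=(u,v)\in P$ with $u$ admissible. Let $z_n=(a_n,b_n)\to0$ in $H$ and $\eta_n\searrow0$. It suffices to prove $d_H(z_n+\eta_nh)/\eta_n\to0$ along a subsequence, so we may assume $z_n\to0$ a.e. Fix $\eps>0$ and take $\delta,\beta,k$ for which \eqref{eq:adm} holds strictly. Put
$$
B_n:=\{t:d_{S(t)}(z_n(t)+\eta_nh(t))\ge\eps\eta_n\gamma(t)\}.
$$
Since $h\in P$, we have $\ind_{B_n}\to0$ a.e. Outside $B_n$ select $z_n'(t)=(a'_n(t),b'_n(t))\in S(t)$ within $\eps\eta_n\gamma(t)$ of $z_n(t)+\eta_nh(t)$. For large $n$ we have $\eta_n\le\delta$, $|a_n|\le\delta$ a.e.\ and, by \eqref{eq:atoms}, $\omega|b_n|\le\delta$ a.e. On $B_n$ we may therefore select $z'_n(t)\in S(t)$ with
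$$
|a_n'-a_n-\eta_nu|<\eps\eta_n,\qquad|b_n'-b_n|\le\eta_n(k+\beta|b_n|).
$$
Then $z_n'\in H$ and
$$
\frac{\|z_n'-z_n-\eta_nh\|}{\eta_n}\le2\eps+\|\ind_{B_n}(k+|v|)\|_r+\beta\|b_n\|_r .
$$
By dominated convergence the right-hand side tends to $2\eps$. As $\eps$ is arbitrary, $h\in\CT_H(0,0)$.
\end{proof}

For Theorem \ref{th:W} we need a uniform boundedness principle. Its proof uses step lengths depending on $t$. This is allowed because a single function $k$ serves all $\eta$ in \eqref{eq:adm}.

\begin{lemma}\label{lem:ub}
Let $\mu$ be nonatomic, and let $Q:T\rightrightarrows Y\times Z$ have a measurable graph, with $0\in Q(t)$. Suppose that $u$ is admissible for every $(u,v)\in\Sel_{\infty,r}(Q)$. Then {\rm(\textbf{W})} holds with $Q(t)$ in place of $\CT_{S(t)}(x(t),y(t))$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\eps$. Let $\psi_n(t)$ be the supremum of
$$
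\big(\kappa^\eps_{S(t)}(a,b;w,\eta)-2^n(|b|+|\zeta|)\big)^+
$$
over all $(w,\zeta)\in Q(t)$ with $|w|\le1$, all $(a,b)\in S(t)$ with $|a|\le1/n$, and all $\eta\in(0,1/n]$. Then $\|\psi_n\|_r=\infty$ for every $n$. Choose $g_n\in L^r(T,[0,\infty))$ with $g_n<\psi_n$ on $\{g_n>0\}$ such that the measure $\nu_n:=g_n^r\mu$ has total mass at least $2\cdot4^n$.

By Lyapunov's convexity theorem there are sets $A_n$ with $\nu_i(A_n)=4^{-n}\nu_i(T)$ for all $i\le n$. The sets $E_n:=(A_n\cap\{g_n>0\})\setminus\bigcup_{j>n}A_j$ are pairwise disjoint, and
$$
\nu_n(E_n)\ge\tfrac23\,4^{-n}\nu_n(T)\ge1 .
$$
On $E_n$ select measurable functions $w_n,\zeta_n,a_n,b_n,\eta_n$ with values in the range of the supremum, such that
$$
\kappa^\eps_{S(t)}(a_n,b_n;w_n,\eta_n)>f_n:=g_n+2^n(|b_n|+|\zeta_n|).
$$
The function $f_n$ is finite and $\mu$ is nonatomic, so we can shrink $E_n$ to have $\|\ind_{E_n}f_n\|_r=1$. Then $\ind_{E_n}b_n$ and $\ind_{E_n}\zeta_n$ have $L^r$-norm at most $2^{-n}$. Hence $(u,v):=\sum_n\ind_{E_n}(w_n,\zeta_n)$ belongs to $\Sel_{\infty,r}(Q)$, and $u$ is admissible.

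Take $\delta,\beta,k$ from Definition \ref{def:adm} for this $u$ and our $\eps$. For $n\ge1/\delta$ we get $f_n\le k+\beta|b_n|$ a.e.\ on $E_n$. Thus $1\le\|\ind_{E_n}k\|_r+2^{-n}\beta$. The right-hand side tends to $0$ because the $E_n$ are disjoint, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:W}]
If $\CT_H(0,0)=P$, then (\textbf{W}) follows from Theorem \ref{th:main} and Lemma \ref{lem:ub}. Conversely, assume (\textbf{W}), and let $(u,v)\in P$ with $\|u\|_\infty\le1$. Then \eqref{eq:adm} holds with $k+\beta|v|$ in place of $k$, so $(u,v)\in\CT_H(0,0)$. Both sets are cones, so they coincide.
\end{proof}

\section{Applications}\label{sec:appl}

In this section $\mu$ is nonatomic. We begin with Nemytskii operators.

\begin{proof}[Proof of Theorem \ref{th:Aubin}]
The term $\beta|y|$ can be absorbed in $k$, so we may again assume $(x,y)=(0,0)$.

(a)$\Rightarrow$(b). Let $a,a'\in L^\infty(T,Y)$ have norm at most $\delta$, and let $b\in N_F(a)$. Select $b'(t)\in F(t,a'(t))$ with $|b'-b|\le(k+\gamma+\beta|b|)\|a-a'\|_\infty$. If $\|b\|_r\le1$, then $\|b'-b\|_r\le(\|k\|_r+1+\beta)\|a-a'\|_\infty$.

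(b)$\Rightarrow$(c). Apply Proposition \ref{prop:bounded} with $a'=a+\eta u$ and $c=\lambda\|u\|_\infty+1$.

(c)$\Rightarrow$(a). Lemma \ref{lem:ub} with $Q(t)=Y\times\{0\}$ gives $\delta,\beta,k$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:half}
\kappa^{1/2}_{S(t)}(a,b;w,\eta)<k(t)+\beta|b|
\end{equation}
whenever $|w|\le1$, $(a,b)\in S(t)$, $|a|\le\delta$ and $0<\eta\le\delta$. We may assume $4\beta\delta\le1$. The rest is a Lyusternik--Graves iteration.

Fix such a $t$, distinct points $a,a'\in\frac\delta3\clBB_Y$, and $b\in F(t,a)$. Put $\eta_j:=2^{-j}|a-a'|$ and $L:=2(k(t)+\beta|b|)$. Starting from $(a_0,b_0)=(a,b)$, we construct $(a_j,b_j)\in S(t)$ with
$$
|a_j-a'|\le\eta_j,\qquad|b_{j+1}-b_j|\le\eta_jL .
$$
Given the points up to index $j$, we have $|a_j|\le\delta$ and $k(t)+\beta|b_j|\le L/2+2\beta\delta L\le L$. So \eqref{eq:half} with $\eta=\eta_j$ and $w=(a'-a_j)/\eta_j$ yields $(a_{j+1},b_{j+1})$. The sequence converges to a point $(a',b')\in S(t)$ with $|b'-b|\le2L|a-a'|$. This is \eqref{eq:subL} with the constants $\delta/3$, $4\beta$, $4k$.

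The last two assertions follow from (c) and Theorem \ref{th:main}.
\end{proof}

Condition (a) does not involve $y$. So if $N_F$ has the Aubin property at one point of its graph over $x$, it has it at all of them.

\begin{example}\label{ex:V}
Let $T=[0,1]$, $r=1$, $(x,y)=(0,0)$, and $F(a)=\{(s,as):s\in\RR\}\subset\RR^2$ for $a\in\RR$. Then \eqref{eq:subL} holds with $k=0$ and $\beta=1$, so $\CT_H(0,0)=P$.

Suppose that (\textbf{V}) held, and take $\delta,\lambda,K$ for $M=1$. The pair $u\equiv1$, $v\equiv0$ belongs to $P$. For a set $E$ of positive measure take $a=0$, $b=(\delta\ind_E/\mu(E),0)$ and $\eta=\min\{\lambda,1\}$. The corresponding $\zeta\in K$ satisfies $\zeta_2-\eta\zeta_1=b_1$, whence $\int_E|\zeta|\,d\mu\ge\delta/\sqrt2$. Since $E$ is arbitrary, $K$ is not equi-integrable. Thus (\textbf{V}) fails.
\end{example}

We turn to closures and normal cones. For a closed $C\subset Y\times Z$ and $\xi\in Y$, let $\DD_C(\xi)$ be the set of $w\in Y$ such that for every $\eps>0$ there is $m\in\NN$ with
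\begin{equation}\label{eq:D}
\kappa^\eps_C(a,b;w,\eta)\le m(1+|b|)\quad\text{for }(a,b)\in C,\ |a-\xi|\le\tfrac1m,\ 0<\eta\le\tfrac1m .
\end{equation}
This is a cone, because $\kappa_C^{s\eps}(a,b;sw,\eta)=s\,\kappa_C^\eps(a,b;w,s\eta)$ for $s>0$. Put
$$
\Gamma(t):=\CT_{S(t)}(x(t),y(t))\cap\big(\DD_{S(t)}(x(t))\times Z\big).
$$
The results of P\'ales and Zeidan carry over to $L^\infty\times L^r$ once the pointwise Clarke cone is replaced by $\Gamma$.

\begin{corollary}\label{cor:PZ}
Let $\mu$ be nonatomic, and let $r'$ be the exponent conjugate to $r$.
\begin{enumerate}[\rm(a)]
\item $\CT_H(x,y)\subset\Sel_{\infty,r}(\Gamma)$. For every $(u,v)\in\Sel_{\infty,r}(\Gamma)$ there are sets $T_j\nearrow T$ a.e.\ with $\ind_{T_j}(u,v)\in\CT_H(x,y)$.
\item A pair $(p,q)\in L^1(T,Y^*)\times L^{r'}(T,Z^*)$ represents an element of $\CN_H(x,y)$ if and only if $(p(t),q(t))\in\Gamma(t)^0$ a.e.
\end{enumerate}
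\end{corollary}

\begin{proof}
(a) The inclusion is immediate from Theorem \ref{th:main}. Let $(u,v)\in\Sel_{\infty,r}(\Gamma)$. Let $E_{i,m}$ be the set of $t$ for which \eqref{eq:D} holds with $C=S(t)$, $\xi=x(t)$, $w=u(t)$ and $\eps=1/i$. These sets are measurable, and $E_{i,m}\nearrow T$ a.e.\ as $m\to\infty$. Choose $m_i$ with $\int_{T\setminus E_{i,m_i}}\gamma^r\,d\mu<2^{-i}$, and sets $K_j\nearrow T$ of finite measure. By the Borel--Cantelli lemma,
$$
T_j:=K_j\cap\bigcap_{i\ge j}E_{i,m_i}\nearrow T\quad\text{a.e.}
$$
Given $\eps>0$, take $i\ge\max\{j,1/\eps\}$. Then $\ind_{T_j}u$ satisfies \eqref{eq:adm} with $\delta=1/m_i$, $\beta=m_i$ and $k=m_i\ind_{K_j}(1+|y|)$. Theorem \ref{th:main} now applies.

(b) Sufficiency follows from (a). For necessity we first check that $\Gamma$ has a measurable graph. Let $(w_l)$ be dense in $Y$. Let $U_{i,l}\in\Sigma$ be the set of $t$ for which \eqref{eq:D} holds for some $m$ with $C=S(t)$, $\xi=x(t)$, $w=w_l$ and $\eps=2/i$. By \eqref{eq:mono}, the graph of $t\mapsto\DD_{S(t)}(x(t))$ equals $\bigcap_i\bigcup_lU_{i,l}\times(w_l+\frac1i\clBB_Y)$, which is measurable.

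Suppose now that $(p(t),q(t))\notin\Gamma(t)^0$ on a set $E$ of finite positive measure. Select $(u,v)$ in $\Gamma$, of norm at most $1$ and zero outside $E$, with $\langle p,u\rangle+\langle q,v\rangle>0$ on $E$. For large $j$, the tangent vector $\ind_{T_j}(u,v)$ from (a) pairs positively with $(p,q)$. So $(p,q)$ is not normal.
\end{proof}

In finite dimensions $\DD_C$ can be computed from normals. We use the weak invariance theorem \cite[Chapter 4, Theorem 2.4]{CLSW}. Let $\Phi$ be an upper semicontinuous multifunction on a Euclidean space, with nonempty compact convex values and linear growth. Let $C$ be closed, and suppose that $\min_{g\in\Phi(z)}\langle\nu,g\rangle\le0$ for every $z\in C$ and every proximal normal $\nu$ to $C$ at $z$. Then from each point of $C$ starts a solution of $\dot z\in\Phi(z)$ on $[0,\infty)$ that stays in $C$. Recall that proximal normals are Fr\'echet normals.

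\begin{lemma}\label{lem:polar}
If $Y,Z$ are Euclidean and $C$ is closed, then $\DD_C(\xi)=\AN_C(\xi)^0$.
\end{lemma}

\begin{proof}
For $w\in Y$, $\eps>0$ and $m\in\NN$ consider the statement
\begin{equation}\label{eq:dual}
\langle p,w\rangle\le\eps|p|+m(1+|b|)|q|\quad\text{for }(p,q)\in\FN_C(a,b),\ |a-\xi|\le\tfrac1m .
\end{equation}

Let $w\in\DD_C(\xi)$ and $\eps>0$. Letting $\eta\searrow0$ in \eqref{eq:D}, we find a Bouligand tangent vector at $(a,b)$ in $(w+\eps\clBB_Y)\times m(1+|b|)\clBB_Z$. This gives \eqref{eq:dual}, and hence $\langle p,w\rangle\le\eps|p|$ for all $p\in\AN_C(\xi)$. Thus $w\in\AN_C(\xi)^0$.

Conversely, let $w\in\AN_C(\xi)^0$ and $\eps>0$. If \eqref{eq:dual} failed for every $m$, we could normalize the violating normals by $|p_m|=1$. They would satisfy $(1+|b_m|)|q_m|\le|w|/m$, and a cluster point $p$ of $(p_m)$ would belong to $\AN_C(\xi)$ with $\langle p,w\rangle\ge\eps$. So \eqref{eq:dual} holds for some $m$.

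Let $\Phi(a,b)$ be the set $(w+\eps\clBB_Y)\times m(1+|b|)\clBB_Z$ if $|a-\xi|<1/m$, and the convex hull of this set and the origin otherwise. By \eqref{eq:dual}, the weak invariance theorem applies to $\Phi$. Choose $\delta>0$ with $\delta(1+|w|+\eps)<1/m$. Let $(a,b)\in C$ with $|a-\xi|\le\delta$, let $0<\eta\le\delta$, and let $(a(\cdot),b(\cdot))$ be a solution in $C$ starting at $(a,b)$. Then $|a(s)-\xi|<1/m$ on $[0,\eta]$. Integration and Gronwall's inequality give
$$
|a(\eta)-a-\eta w|\le\eps\eta,\qquad|b(\eta)-b|\le(e^{m\eta}-1)(1+|b|)\le2m\eta(1+|b|).
$$
So \eqref{eq:D} holds with $2\eps$ and any integer exceeding $2m$ and $1/\delta$.
\end{proof}

For Euclidean $Y,Z$ the bipolar theorem now identifies the cone in Corollary \ref{cor:PZ}(b):
$$
\Gamma(t)^0=\overline{\operatorname{co}}\Big(\CN_{S(t)}(x(t),y(t))\cup\big(\AN_{S(t)}(x(t))\times\{0\}\big)\Big).
$$

\begin{proof}[Proof of Theorem \ref{th:stat}]
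(a) The set $R:=\ran(x,u)$ is compact and contains $(x(t),u(t))$ for a.e.\ $t$. By Lemma \ref{lem:polar}, \eqref{eq:stat} says that $w\in\DD_C(\xi)$ for all $(\xi,w)\in R$.

Let $u$ be admissible, $(\xi,w)\in R$ and $\eps>0$. Take $\delta,\beta,k$ from Definition \ref{def:adm}. There is a $t$ outside the exceptional null set with $|x(t)-\xi|<\delta/2$ and $|u(t)-w|<\eps$. By \eqref{eq:mono},
$$
\kappa^{2\eps}_C(a,b;w,\eta)\le k(t)+\beta|y(t)|+\beta|b|
$$
for $(a,b)\in C$, $|a-\xi|\le\delta/2$ and $0<\eta\le\delta$. Hence $w\in\DD_C(\xi)$.

Conversely, assume \eqref{eq:stat} and fix $\eps>0$. For each $(\xi,w)\in R$ take $m$ as in \eqref{eq:D}, and consider the neighbourhood $\{(\xi',w'):|\xi'-\xi|<1/(2m),\ |w'-w|<\eps\}$. Finitely many of these cover $R$. Let $M$ be the largest of the corresponding integers $m$. By \eqref{eq:mono}, inequality \eqref{eq:adm} holds with $2\eps$ in place of $\eps$, $\delta=1/(2M)$, $\beta=M$ and $k=M(1+|y|)$. This $k$ is in $L^r$ because $\mu$ is finite.

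(b) If $\ran x$ misses $\KK(C)$, every $u$ satisfies \eqref{eq:stat}. If $\xi\in\ran x$ and $0\ne p\in\AN_C(\xi)$, the constant function $u\equiv p$ violates it. Apply Theorem \ref{th:Aubin}.

(c) Sufficiency follows from (b) and Theorem \ref{th:Aubin}. For necessity, let $\xi\in\ran x$ and $0\ne p\in\AN_C(\xi)$. Select a measurable $v$ with $(p,v(t))\in\CT_C(x(t),y(t))$ a.e. Choose sets $E_j\subset\{|x-\xi|<1/j\}$ of positive measure with $\|\ind_{E_j}v\|_r\le2^{-j}$, and put $E:=\bigcup_jE_j$. Then $\ind_E(p,v)\in P$. But $(\xi,p)\in\ran(x,\ind_Ep)$, so this pair is not in $\CT_H(x,y)$.
\end{proof}

\begin{example}\label{ex:B}
Let $T=[0,1]$ and $C=\{(f(b),b):b\in\RR^2\}$, where $f(b)=b_1+b_1^2b_2$ is Broughton's polynomial \cite{Br}. Its gradient $(1+2b_1b_2,\,b_1^2)$ never vanishes, so $C$ is a smooth surface whose tangent planes all project onto $Y=\RR$.

Along $b=(s,-1/(2s))$, $s\to0$, we have $f\to0$ and $(1+|b|)|\nabla f|\to0$. Thus $\AN_C(0)=\RR$. On the other hand, $(1+|b|)b_1^2\to0$ forces $f(b)\to0$. Hence $\KK(C)=\{0\}$. At $(x,y)=(0,0)$, Theorem \ref{th:stat} gives
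$$
P=\{(u,v):v_1=u\},\qquad\CT_H(0,0)=\{(u,v):v_1=u=0\}.
$$
So $P$ is not the closure of the Clarke cone, even for convergence in measure. Every $(p,0)$ with $p\in L^1$ is a Clarke normal to $H$, although $(p(t),0)$ is normal to $C$ at the origin only if $p(t)=0$.

Now let $C'$ be the part of $C$ where $|b_1|\le1/4$ and $|b_2|\le1$. There $\partial_1f\ge1/2$, and $|f(b)|<1/8$ implies $|b_1|<1/4$. At such points the Fr\'echet normals to $C'$ satisfy $p\,\partial_1f+q_1=0$, so $|p|\le2|q|$. Hence $0\notin\KK(C')$, and the Clarke cone to $\Sel_{\infty,r}(C')$ at the origin is all of $P$. The sets $C$ and $C'$ have the same germ at the origin, which answers the first question of Section 1 in the negative.

Finally, return to $C$ and take $x(t)=t-\frac12$, $y(t)=(x(t),0)$. Then
$$
\CT_H(x,y)=\Big\{(u,v)\in P:\operatorname*{ess\,lim}_{t\to1/2}u(t)=0\Big\}.
$$
Crossing a critical value at infinity at a single instant thus acts as an equality state constraint at that instant.
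\end{example}

\section{Linearization of unbounded differential inclusions}\label{sec:lin}

Let $T=[0,1]$ with Lebesgue measure and $r=1$. Let $X$ be a Euclidean space, $C_0\subset X$ a closed set, and $F:T\times X\rightrightarrows X$ a multifunction such that $S(t)=\Gr F(t,\cdot)$ is measurable with nonempty closed values. Denote by $\mathcal Q\subset W^{1,1}(T,X)$ the set of solutions of
$$
\dot z(t)\in F(t,z(t))\ \text{a.e.},\qquad z(0)\in C_0 .
$$
We say that the inclusion is \emph{linearizable} at $x\in\mathcal Q$ if $\CT_{\mathcal Q}(x)$ contains every $u\in W^{1,1}(T,X)$ with
$$
u(0)\in\CT_{C_0}(x(0)),\qquad(u(t),\dot u(t))\in\CT_{S(t)}(x(t),\dot x(t))\ \text{a.e.}
$$
For integrably Lipschitz $F$ this property is \cite[Corollary 4.8]{BM}.

\begin{maintheorem}\label{th:lin}
\leavevmode
\begin{enumerate}[\rm(a)]
\item If $F$ is sub-Lipschitz along $x\in\mathcal Q$, the inclusion is linearizable at $x$. In particular, an autonomous inclusion with closed graph is linearizable at every solution that avoids $\KK(\Gr F)$.
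\item Let $Y,Z$ be Euclidean, and let $G:Y\rightrightarrows Z$ have closed graph $C$. Let $(\xi,\bar b)\in C$, and suppose that $\CT_C(\xi,\bar b)$ projects onto $Y$. Then the inclusion
$$
(\dot\alpha,\dot\sigma)\in Y\times G(\alpha),\qquad(\alpha,\sigma)(0)=(\xi,0),
$$
is linearizable at the solution $t\mapsto(\xi,t\bar b)$ if and only if $\xi\notin\KK(C)$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
(a) Let $u$ be as in the definition, let $z_n\to x$ in $\mathcal Q$, and let $\eta_n\searrow0$. By Theorem \ref{th:Aubin}, $(u,\dot u)\in\CT_H(x,\dot x)$. So there are $(a_n,b_n)\in H$ and $c_n\in C_0$ with
$$
(a_n,b_n)=(z_n,\dot z_n)+\eta_n(u,\dot u)+o(\eta_n),\qquad c_n=z_n(0)+\eta_nu(0)+o(\eta_n).
$$
Consequently $e_n:=\|a_n-c_n-\int_0^\cdot b_n\|_\infty=o(\eta_n)$. We remove this defect by Filippov's iteration; compare \cite{I1}. With $\delta,\beta,k$ from \eqref{eq:subL}, put
$$
\ell_n:=2(k+\beta|b_n|),\qquad L_n(t):=\int_0^t\ell_n,\qquad M:=\sup_n\exp L_n(1)<\infty .
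$$
Fix $n$ so large that $\|a_n-x\|_\infty+Me_n\le\delta$ and $2\beta Me_n\le1$. Let $(a^0,b^0):=(a_n,b_n)$ and $a^{j+1}:=c_n+\int_0^\cdot b^j$. Let $b^{j+1}(t)$ be a measurably chosen point of $F(t,a^{j+1}(t))$ nearest to $b^j(t)$. We claim that this is well defined and that, a.e.,
$$
|a^{j+1}-a^j|\le e_nL_n^j/j!,\qquad|b^{j+1}-b^j|\le e_n\ell_nL_n^j/j!\,.
$$
Assume both bounds for all indices below $j$. The first bound for $j$ is the definition of $e_n$ if $j=0$, and follows by integration otherwise. Summing, we see that $a^j$ and $a^{j+1}$ are within $\delta$ of $x$, and that $|b^j-b_n|\le Me_n\ell_n$. Therefore $k+\beta|b^j|\le\ell_n$. By \eqref{eq:subL}, $F(t,a^{j+1}(t))$ is nonempty and the second bound holds.

The iterates converge to $(\tilde z_n,\dot{\tilde z}_n)$ with $\tilde z_n\in\mathcal Q$, $\tilde z_n(0)=c_n$ and $\|\dot{\tilde z}_n-b_n\|_1\le Me_n$. Thus $\tilde z_n=z_n+\eta_nu+o(\eta_n)$ in $W^{1,1}$, and $u\in\CT_{\mathcal Q}(x)$. The autonomous case follows from Theorem \ref{th:stat}(b).

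(b) If $\xi\notin\KK(C)$, then $G$ is sub-Lipschitz along the constant function $\xi$ by Theorem \ref{th:stat}(b). So the right-hand side is sub-Lipschitz along the given solution, and (a) applies.

Conversely, assume linearizability. Since $\CT_C(\xi,\bar b)$ projects onto $Y$, no vector $(p,0)$ with $p\neq0$ is a limiting normal to $C$ at $(\xi,\bar b)$. By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, $G$ has the Aubin property there. In particular, $d_{G(a)}(\bar b)\le\lambda|a-\xi|$ for some $\lambda$ and all $a$ near $\xi$.

Let $w\in Y$ and choose $\zeta$ with $(w,\zeta)\in\CT_C(\xi,\bar b)$. Put $\chi(t):=\min\{2t,1\}$. The function $(\chi w,\int_0^\cdot\chi\zeta)$ solves the linearized inclusion, so it is Clarke tangent to the solution set. Fix $\eps>0$. There is then $\rho\in(0,\frac12]$ with the following property. For every solution $(\alpha,\sigma)$ with $\|\dot\alpha\|_1+\|\dot\sigma-\bar b\|_1\le2\rho$ and every $\eta\in(0,\rho]$, some solution $(\alpha',\sigma')$ satisfies
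\begin{equation}\label{eq:traj}
\|\alpha'-\alpha-\eta\chi w\|_\infty<\eps\eta,\qquad\|\dot\sigma'-\dot\sigma\|_1\le(|\zeta|+\eps)\eta .
\end{equation}
Choose $\delta>0$ with $(1+\lambda)\delta\le\rho$, so small that the above bound on $d_{G(a)}(\bar b)$ holds on $\xi+\delta\clBB_Y$. Let $(a,b)\in C$ with $|a-\xi|\le\delta$. Put $\alpha:=\xi+\chi\,(a-\xi)$, and take an interval $E\subset[\frac12,1]$ of length $\rho/(1+|b-\bar b|)$. Let $\sigma(0):=0$ and $\dot\sigma:=b$ on $E$. Outside $E$ select $\dot\sigma(t)\in G(\alpha(t))$ within $\lambda\delta$ of $\bar b$.

This solution satisfies the bound by $2\rho$, so \eqref{eq:traj} applies. On $E$ we have $\alpha=a$, $\dot\sigma=b$ and $\chi=1$. Hence $\eta\,\kappa^\eps_C(a,b;w,\eta)\le|\dot\sigma'(t)-b|$ for a.e.\ $t\in E$. Averaging over $E$ gives
$$
\kappa^\eps_C(a,b;w,\eta)\le\frac{|\zeta|+\eps}{\rho}\,(1+|b-\bar b|).
$$
Therefore $\DD_C(\xi)=Y$, and $\xi\notin\KK(C)$ by Lemma \ref{lem:polar}.
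\end{proof}

By Example \ref{ex:B}, the implicit control system $\dot\alpha\in\RR$, $\dot\sigma_1+\dot\sigma_1^2\dot\sigma_2=\alpha$ is not linearizable at the zero solution. Its right-hand side has a smooth algebraic graph and has the Aubin property at every point of that graph.

\begin{thebibliography}{99}

\bibitem{AZ} J. Appell, P. P. Zabrejko, \emph{Nonlinear Superposition Operators}, Cambridge University Press, 1990.

\bibitem{BKR} M. Bivas, M. Krastanov, N. Ribarska, Linearization of differential inclusions, \emph{Serdica Math. J.} 49 (2023).

\bibitem{BM} M. Bivas, M. Minkov, Linearization and local controllability of nonautonomous differential inclusions, arXiv:2611.19997.

\bibitem{Br} S. A. Broughton, Milnor numbers and the topology of polynomial hypersurfaces, \emph{Invent. Math.} 92 (1988), 217--241.

\bibitem{CV} C. Castaing, M. Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, 1977.

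\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{E1} P. Evgeniev, The Clarke tangent and normal cone to decomposable sets in (products of) Lebesgue spaces, arXiv:2607.03195.

\bibitem{E2} P. Evgeniev, Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces, arXiv:2612.11621.

\bibitem{Gi} E. Giner, Lipschitzian properties of integral functionals on Lebesgue spaces $L_p$, $1\le p<\infty$, \emph{Set-Valued Anal.} 15 (2007).

\bibitem{GP} E. Giner, J.-P. Penot, Subdifferentiation of integral functionals, \emph{Math. Program.} 168 (2018), 401--431.

\bibitem{I1} A. D. Ioffe, Existence and relaxation theorems for unbounded differential inclusions, \emph{J. Convex Anal.} 13 (2006), 353--362.

\bibitem{I2} A. D. Ioffe, A Sard theorem for tame set-valued mappings, \emph{J. Math. Anal. Appl.} 335 (2007), 882--901.

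\bibitem{KOS} K. Kurdyka, P. Orro, S. Simon, Semialgebraic Sard theorem for generalized critical values, \emph{J. Differential Geom.} 56 (2000), 67--92.

\bibitem{LR} P. D. Loewen, R. T. Rockafellar, Optimal control of unbounded differential inclusions, \emph{SIAM J. Control Optim.} 32 (1994), 442--470.

\bibitem{MW} P. Mehlitz, G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, \emph{Set-Valued Var. Anal.} 26 (2018), 449--467.

\bibitem{NP} M. T. Nguyen, T.-S. Pham, Clarke's tangent cones, subgradients, optimality conditions and the Lipschitzness at infinity, arXiv:2211.08677.

\bibitem{PZ} Zs. P\'ales, V. Zeidan, Characterization of $L^1$-closed decomposable sets in $L^\infty$, \emph{J. Math. Anal. Appl.} 238 (1999), 491--515.

\bibitem{Ra} P. J. Rabier, Ehresmann fibrations and Palais--Smale conditions for morphisms of Finsler manifolds, \emph{Ann. of Math.} 146 (1997), 647--691.

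\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Tr} J. S. Treiman, Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, \emph{Nonlinear Anal.} 7 (1983), 771--783.

\end{thebibliography}

\end{document}
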